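\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}

\title{Local Solutions of the Dynamic Programming Equations\\
by Minimization in $\ell^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Navasca's existence theorem for the Dynamic
Programming Equations (DPE) of the discrete-time nonlinear regulator. Let the
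dynamics and the cost be $\cC^r$, $r\ge2$, with a linear-quadratic part that
meets the standard positivity, stabilizability and detectability conditions.
Then near the origin the DPE are solved by a $\cC^r$ cost and a $\cC^{r-1}$
feedback, both analytic if the data are. The feedback is optimal among
trajectories that stay near the origin, and among all trajectories if the
running cost is convex. The proof minimizes the total cost over
square-summable controls by the Implicit Function Theorem. It uses no costate,
stable manifold, symplectic form or Riccati theory.

The theorem was originally stated for $\cC^{r-1}$ dynamics, and we show that
it is false in that form. For such dynamics and $r\ge3$ we prove the sharp
replacement. The cost and the feedback each lose one derivative, but their
expansions at the origin through degrees $r$ and $r-1$ remain valid.
\end{abstract}

\section{Introduction}

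The Dynamic Programming Equations (DPE) relate the optimal cost $\pi$ and the
optimal feedback $\kappa$ of an infinite horizon control problem in discrete
time. In the nonlinear regulator problem the feedback is wanted because it
stabilizes an equilibrium, and it is usually computed as a power series. To
justify the computation one must know that the DPE have a smooth solution near
the equilibrium.

The power series method goes back to Al'brecht \cite{Al61}, and Lukes
\cite{Lu69} justified it in continuous time. Navasca
\cite[Theorem 3.1.1, Corollary 3.1.2]{Na02} treated discrete time. Her proof
passes to the Hamiltonian dynamics, shows that the origin is hyperbolic, and
takes the stable manifold. It then shows that this manifold is a Lagrangian
graph and integrates it to get $\pi$. When the Hamiltonian dynamics is not
invertible, a new stable manifold theorem is needed
\cite[Chapter 4]{Na02}, \cite{Na03}. Yakovenko's recent treatment of discrete
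Lagrangians \cite{Ya26} also goes through the stable manifold. A second line
of work applies the implicit or inverse function theorem in a space of
trajectories, as Irwin \cite{Ir70} did for stable manifolds. Araujo and
Scheinkman \cite{AS77} and Blot and Crettez \cite{BC04} study optimal paths of
economic models in this way. The work closest to ours is that of Breiten,
Kunisch and Pfeiffer \cite{BKP19} on a continuous-time regulator; see also
\cite[Appendix C]{KW20}. They invert the optimality system for the state,
control and costate, which requires solving its linearization, a coupled
forward and backward problem.

We keep the space of trajectories and drop the optimality system. By
stabilizability, the total cost is a smooth function of the initial state and
of a control in $\ell^2$. By detectability, it is strongly convex in the
control near zero. Its minimizer therefore depends smoothly on the initial
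state, and splitting off the first time step gives the DPE. The only operators
to be inverted are one given by a Neumann series and one that is positive
definite. Since $\pi$ is constructed as a minimum, it need not be recovered
from its gradient, and the noninvertible case needs no separate argument. The
ingredients are classical: elimination of the state, the envelope formula, and
the output injection estimate of linear-quadratic theory. The link between
observability and second-order sufficiency also appears in Shin and Zavala
\cite{SZ21}. Our contribution is to show that these ingredients prove the
whole theorem.

One hypothesis of \cite{Na02} must be corrected. The theorem there asserts
$\pi\in\cC^r$ and $\kappa\in\cC^{r-1}$ for dynamics $f\in\cC^{r-1}$ and cost
$l\in\cC^r$. Its proof treats the Hamiltonian dynamics, which contains $Df$,
as a $\cC^{r-1}$ map, and so uses $f\in\cC^r$. Without this extra derivative
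the assertion is false for every $r\ge2$. We prove the full conclusion for
$f\in\cC^r$. For $f\in\cC^{r-1}$ and $r\ge3$ we prove $\pi\in\cC^{r-1}$ and
$\kappa\in\cC^{r-2}$, which is sharp, and we show that all the expansions
computed in \cite{Na02} still hold.

Section 2 sets out the problem, its assumptions and its formal solutions.
Section 3 states and proves the existence theorem. Section 4 gives two
examples, which show that the smoothness hypothesis and the form of the
detectability hypothesis are needed.

\section{The DPE and Their Formal Solution}

\subsection{Preliminaries}

A prime denotes the transpose and $|\cdot|$ the Euclidean norm. Sequences
$\bz=(z_k)_{k\ge0}$ of vectors are written in bold. The square-summable ones
form the Hilbert space $\ell^2$ with norm $\|\cdot\|$. Note that
$|z_k|\le\|\bz\|$. The two shifts are $\sigma\bz=(z_1,z_2,\dots)$ and
$\tau\bz=(0,z_0,z_1,\dots)$.

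\begin{definition}
A square matrix is \emph{stable} if its eigenvalues lie in the open unit disc.
A pair $(A,B)$ is \emph{stabilizable} if $A+BL$ is stable for some $L$. A pair
$(A,\Gamma)$ is \emph{detectable} if $A+M\Gamma$ is stable for some $M$.
\end{definition}

If $E$ is stable, its powers decay geometrically. Hence
\begin{equation}\label{iso}
I-\tau E:\ \bx\mapsto(x_0,\ x_1-Ex_0,\ x_2-Ex_1,\ \dots)
\quad\text{is an isomorphism of }\ell^2,
\end{equation}
with inverse $\sum_{j\ge0}\tau^jE^j$.

The one result we quote is the Implicit Function Theorem (IFT) in Banach
spaces \cite[\S15]{De85}. Let $F(p,y)$ be $\cC^s$, $s\ge1$, or analytic near
$(0,0)$. Suppose that $F(0,0)=0$ and that $F_y(0,0)$ is an isomorphism. Then
near $(0,0)$ the zeros of $F$ form the graph of a map $y(p)$ of the same
class, with $y(0)=0$.

\subsection{The Optimal Control Problem}

Write $z=(x,u)$ with state $x\in\R^n$ and control $u\in\R^m$. A
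\emph{trajectory from $\xi$} is a sequence $z_k=(x_k,u_k)$ with
\begin{equation}\label{dyn}
x_0=\xi,\qquad x_{k+1}=f(x_k,u_k).
\end{equation}
The problem is to minimize its \emph{cost} $\sum_{k\ge0}l(z_k)$. If the series
does not converge, we take the lower limit of its partial sums. The data have
the form
\[
f(z)=Ax+Bu+o(|z|),\qquad l(z)=q(z)+o(|z|^2),\qquad
q(z)=\tfrac12x'Qx+x'Su+\tfrac12u'Ru,
\]
with $Q$ and $R$ symmetric. Throughout we assume:
\begin{itemize}
\item[(A1)] $q\ge0$ and $R>0$;
\item[(A2)] $(A,B)$ is stabilizable;
\item[(A3)] $(A_0,Q_0^{1/2})$ is detectable, where $A_0=A-BR^{-1}S'$ and
$Q_0=Q-SR^{-1}S'\ge0$.
\end{itemize}
The linear part of the Hamiltonian dynamics in \cite[\S3.3]{Na02} has the
blocks $A_0$, $-BR^{-1}B'$, $Q_0$ and $A_0'$. So (A2) and (A3) express the
hypothesis of \cite[Theorem 3.1.1]{Na02} that this linear part is stabilizable
and detectable. For $S=0$, (A3) is the detectability of $(A,Q^{1/2})$ listed
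in \cite[\S2.2]{Na02}. For $S\ne0$ that condition would not suffice; see
Section \ref{ex2}. Neither $A$ nor $A_0$ need be invertible.

The DPE are
\begin{align}
\pi(x)-\pi\bigl(f(x,\kappa(x))\bigr)-l(x,\kappa(x))&=0,\label{dpe1}\\
D\pi\bigl(f(x,\kappa(x))\bigr)\,f_u(x,\kappa(x))+l_u(x,\kappa(x))&=0.\label{dpe2}
\end{align}

\subsection{Power Series Solutions}

This subsection serves only to identify Taylor coefficients. The proof of
Theorem \ref{main} does not use it.

\begin{definition}
Let $r\ge2$, $f\in\cC^{r-1}$ and $l\in\cC^r$. A \emph{formal solution of order
$r$} is a pair of polynomials
\[
\tfrac12x'Px+\pi^{[3]}(x)+\dots+\pi^{[r]}(x),\qquad
Kx+\kappa^{[2]}(x)+\dots+\kappa^{[r-1]}(x),
\]
with $P$ symmetric and $A+BK$ stable, that makes the left sides of
\eqref{dpe1} and \eqref{dpe2} $o(|x|^r)$ and $o(|x|^{r-1})$, respectively. The
superscript $[d]$ marks a homogeneous term of degree $d$.
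\end{definition}

These are the polynomials produced by Al'brecht's method
\cite[Chapter 2]{Na02}. Since the first has zero gradient at $0$, the
conditions involve only the Taylor polynomials of $f$ and $l$ of degrees $r-1$
and $r$. For completeness we include the standard uniqueness argument.

\begin{lemma}\label{formal}
There is at most one formal solution of order $r$.
\end{lemma}

\begin{proof}
Put $A_K=A+BK$ and $V(x)=\frac12x'Px$. The lowest terms of the DPE are
\begin{equation}\label{level1}
V(x)=q(x,Kx)+V(A_Kx),\qquad A_K'PB+S+K'R=0.
\end{equation}
Iterating the first equation gives $V\ge0$. The second then says that $Kx$
minimizes the strictly convex function $u\mapsto q(x,u)+V(Ax+Bu)$. If
$\bar V,\bar K$ come from another formal solution, it follows that
$V(x)\le q(x,\bar Kx)+V(A_{\bar K}x)$, and iteration gives $V\le\bar V$. By
symmetry $V=\bar V$, and hence $K=\bar K$.

Suppose the two solutions agree through degrees $d$ and $d-1$, where
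$2\le d<r$. Let $a$ and $b$ be the differences of their terms $\pi^{[d+1]}$
and $\kappa^{[d]}$. In degree $d+1$, \eqref{dpe1} and \eqref{level1} give
\[
a(x)-a(A_Kx)=x'(A_K'PB+S+K'R)\,b(x)=0.
\]
So $a(x)=\lim_ja(A_K^jx)=0$. In degree $d$, \eqref{dpe2} now gives
$(R+B'PB)b=0$, so $b=0$.
\end{proof}

\section{Existence of a Local Solution}

\subsection{The Main Result}

\begin{theorem}\label{main}
Let $r\ge2$. Suppose that $f$ and $l$ are $\cC^r$ near $0$ and satisfy
{\rm(A1)--(A3)}. Then there are $\pi\in\cC^r$ and $\kappa\in\cC^{r-1}$, defined
near $0\in\R^n$ and vanishing at $0$, with the following properties.
\begin{itemize}
\item[\rm(i)] They solve the DPE near $0$, and $A+B\,D\kappa(0)$ is stable.
\item[\rm(ii)] There is a neighborhood $\cN$ of $0\in\R^{n+m}$ such that, for
all small $\xi$, the feedback $u_k=\kappa(x_k)$ generates the unique
trajectory of least cost among the trajectories from $\xi$ that stay in $\cN$.
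Its cost is $\pi(\xi)$.
\item[\rm(iii)] If $f$ and $l$ are defined on $\R^{n+m}$ and $l$ is convex,
then {\rm(ii)} holds with $\cN=\R^{n+m}$.
\item[\rm(iv)] If $f$ and $l$ are real analytic near $0$, so are $\pi$ and
$\kappa$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{series}
Under the hypotheses of Theorem \ref{main}, the Taylor polynomials of $\pi$
and $\kappa$ of degrees $r$ and $r-1$ are the formal solution of order $r$. If
$f$ and $l$ are real analytic, the formal power series converge near $0$ to
$\pi$ and $\kappa$.
\end{corollary}

\begin{corollary}\label{rough}
Let $r\ge3$, $f\in\cC^{r-1}$ and $l\in\cC^r$, and assume {\rm(A1)--(A3)}. Then
{\rm(i)--(iii)} hold with $\pi\in\cC^{r-1}$ and $\kappa\in\cC^{r-2}$. The
formal solution of order $r$ exists, and $\pi$ and $\kappa$ differ from it by
$o(|x|^r)$ and $o(|x|^{r-1})$, respectively.
\end{corollary}

The proof rests on two lemmas.

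\subsection{The Detectability Estimate}

The first lemma says that a cheap trajectory is small. It will give both
convexity and optimality.

\begin{lemma}\label{coercive}
There are $\delta,C>0$ such that, for every $N\ge1$ and every trajectory with
$|z_k|\le\delta$ for $k<N$,
\[
\sum_{k<N}|z_k|^2\le C\Bigl(|x_0|^2+\sum_{k<N}l(z_k)\Bigr).
\]
\end{lemma}

\begin{proof}
Put $\Gamma=Q_0^{1/2}$ and choose $M$ so that $E=A_0+M\Gamma$ is stable. With
$w=u+R^{-1}S'x$,
\[
2q(z)=|\Gamma x|^2+w'Rw,\qquad Ax+Bu-Ex=Bw-M\Gamma x.
\]
So $|w|^2+|Ax+Bu-Ex|^2\le c\,q(z)$ for some $c\ge1$. Writing $e=f(z)-Ex$, we
get
\begin{equation}\label{point}
|w|^2+|e|^2\le c\,l(z)+o(|z|^2).
\end{equation}
Along a trajectory, $x_{k+1}=Ex_k+e_k$ and $u_k=w_k-R^{-1}S'x_k$. Apply the
inverse of \eqref{iso} to $(x_0,e_0,\dots,e_{N-1},0,\dots)$. This gives
\[
\sum_{k<N}|z_k|^2\le c_1\Bigl(|x_0|^2+\sum_{k<N}\bigl(|w_k|^2+|e_k|^2\bigr)\Bigr),
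\]
where $c_1$ depends only on the matrices. Choose $\delta$ so that the error
term in \eqref{point} is at most $|z|^2/(2c_1)$ for $|z|\le\delta$, and absorb
it in the left side. The lemma follows with $C=2cc_1$.
\end{proof}

\subsection{Smooth Maps of Sequences}

The second lemma is the familiar fact that applying a map term by term
preserves its smoothness.

\begin{lemma}\label{smooth}
Let $g$ be a map between Euclidean spaces that is $\cC^s$, $s\ge1$, or
analytic near $0$, with $g(0)=0$. Then $\hat g(\bz)=(g(z_k))_k$ is a map of
the same class from a neighborhood of $0$ in $\ell^2$ to $\ell^2$. Its
derivatives are taken term by term.
\end{lemma}

\begin{proof}
Work in a closed ball on which $g$ is $\cC^s$. Since $g(z)=O(|z|)$, the map
$T_0=\hat g$ takes values in $\ell^2$. For $j\ge1$, a bounded sequence of
$j$-linear maps $a_k$ acts term by term as a $j$-linear map on $\ell^2$, of
norm at most $\sup_k|a_k|$. Let $T_j(\bz)$ be the map given by
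$a_k=D^jg(z_k)$, for $1\le j\le s$. It is continuous in $\bz$ because $D^jg$
is uniformly continuous. For $0\le j<s$,
\[
|D^jg(z_k+h_k)-D^jg(z_k)-D^{j+1}g(z_k)h_k|\le\omega(\|\bh\|)\,|h_k|,
\]
where $\omega$ is the modulus of continuity of $D^{j+1}g$. Hence
$DT_j=T_{j+1}$, and $\hat g$ is $\cC^s$. If $g$ is analytic, the bound
$\|T_j(0)\|\le|D^jg(0)|$ shows that the Taylor series of $\hat g$ converges
absolutely near $0$. In each coordinate its sum is $g(z_k)$.
\end{proof}

\subsection{Proof of the Main Result (Theorem \ref{main})}

Replacing $u$ by $Lx+u$ changes $A$ to $A+BL$ and leaves $B$, $R$, $A_0$ and
$Q_0$ unchanged. It preserves the hypotheses and the conclusions. By (A2) we
may therefore assume that $A$ is stable.

\medskip\noindent\emph{Step 1: the total cost is smooth.}
The dynamics \eqref{dyn} reads
\begin{equation}\label{state}
\bx-\tau\hat f(\bx,\bu)-(\xi,0,0,\dots)=0.
\end{equation}
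The left side is $\cC^r$ by Lemma \ref{smooth}. Its derivative in $\bx$ at the
origin is $I-\tau A$, which is invertible by \eqref{iso}. By the IFT, the
trajectory $\bz=Z(\xi,\bu)\in\ell^2$ is a $\cC^r$ function of $(\xi,\bu)$ near
$0\in\R^n\times\ell^2$.

The sum $G(\bz)=\sum_kl(z_k)$ converges near $0\in\ell^2$ because
$l(z)=O(|z|^2)$. Summing $l(z_k+h_k)=l(z_k)+Dl(z_k)h_k+O(|h_k|^2)$ shows that
its gradient is $(\nabla l(z_k))_k$, which is $\cC^{r-1}$ by Lemma
\ref{smooth}. So $G$ is $\cC^r$, and so is the total cost
\[
J(\xi,\bu)=G(Z(\xi,\bu)).
\]
Both $J$ and $DJ$ vanish at the origin.

\medskip\noindent\emph{Step 2: it has a smooth minimizer.}
Lemma \ref{coercive} gives $J(0,\bu)\ge\|\bu\|^2/C$ for small $\bu$, so
$J_{\bu\bu}(0,0)\ge(2/C)I$. Choose $\rho>0$ so that
\begin{equation}\label{convex}
J_{\bu\bu}\ge C^{-1}I\quad\text{and}\quad\|Z\|<\delta\qquad\text{on }
\cB=\{|\xi|<\rho,\ \|\bu\|<\rho\}.
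\end{equation}
In particular the self-adjoint operator $J_{\bu\bu}(0,0)$ is invertible. The
IFT gives a $\cC^{r-1}$ map $U$ on a ball $|\xi|<\varepsilon\le\rho$ with
\[
U(0)=0,\qquad \|U(\xi)\|<\rho,\qquad J_{\bu}(\xi,U(\xi))=0.
\]
By \eqref{convex}, $U(\xi)$ is the only critical point and the only minimizer
of $J(\xi,\cdot)$ in $\|\bu\|<\rho$. Define
\[
\pi(\xi)=J(\xi,U(\xi)),\qquad \kappa(\xi)=U(\xi)_0 .
\]
Then $\kappa$ is $\cC^{r-1}$. Since $J_{\bu}$ vanishes at the minimizer,
\begin{equation}\label{envelope}
D\pi(\xi)=J_\xi(\xi,U(\xi)).
\end{equation}
The right side is $\cC^{r-1}$, so $\pi$ is $\cC^r$. If the data are analytic,
then so is every map in Steps 1 and 2, which proves (iv).

\medskip\noindent\emph{Step 3: the DPE.}
Splitting off the first term of the cost gives
\begin{equation}\label{split}
J(\xi,\bu)=l(\xi,u_0)+J\bigl(f(\xi,u_0),\sigma\bu\bigr)
\end{equation}
on the open subset of $\cB$ where $|f(\xi,u_0)|<\rho$. Suppose that $\xi$ and
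$\xi^+=f(\xi,\kappa(\xi))$ both have norm less than $\varepsilon$.
Differentiating \eqref{split} in $(u_1,u_2,\dots)$ at $\bu=U(\xi)$ shows that
$\sigma U(\xi)$ is a critical point of $J(\xi^+,\cdot)$. Its norm is less than
$\rho$, so
\begin{equation}\label{shift}
\sigma U(\xi)=U(\xi^+).
\end{equation}
Now \eqref{split} at $\bu=U(\xi)$ is \eqref{dpe1}. By \eqref{envelope}, its
derivative in $u_0$ is \eqref{dpe2}.

For small $\xi$ we have $\|Z(\xi,U(\xi))\|<\varepsilon$. Then \eqref{shift}
applies at every step of this trajectory, so $u_k=\kappa(x_k)$ for all $k$.
The map $\xi\mapsto(x_k)_k\in\ell^2$ is differentiable, and its derivative at
$0$ sends $\xi$ to $((A+BK)^k\xi)_k$, where $K=D\kappa(0)$. This sequence lies
in $\ell^2$ for every $\xi$, so $A+BK$ is stable. This proves (i).

\medskip\noindent\emph{Step 4: optimality.}
Let $\cN=\{|z|\le\delta\}$, and let $\xi$ be so small that
$C(|\xi|^2+\pi(\xi))<\rho^2$. The feedback trajectory stays in $\cN$ and costs
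$\pi(\xi)$. By Lemma \ref{coercive}, any trajectory from $\xi$ that stays in
$\cN$ and costs at most $\pi(\xi)$ has $\|\bu\|<\rho$. By Step 2 it has
$\bu=U(\xi)$. This proves (ii).

For (iii) it remains to show that leaving $\cN$ costs more than $\pi(\xi)$. If
$l$ is convex, then $l\ge0$, and $l(0,u)>0$ for $u\ne0$ because $R>0$. By
continuity there are $\gamma>0$ and $\theta\in(0,\delta/2)$ such that
$l(x,0)<\gamma\le l(x,u)$ for $|x|\le\theta$ and $|u|=\delta/2$. By convexity,
$l(x,u)\ge\gamma$ for $|x|\le\theta$ and all $|u|\ge\delta/2$. Suppose that a
trajectory of cost at most $\pi(\xi)$ first leaves $\cN$ at time $N$. Either
$N=0$, or Lemma \ref{coercive} gives $|z_{N-1}|^2\le C(|\xi|^2+\pi(\xi))$. In
both cases $|x_N|\le\theta$ once $\xi$ is small. Then $|u_N|>\delta/2$, so
$\pi(\xi)\ge l(z_N)\ge\gamma$, which fails for small $\xi$. \qed

\medskip\noindent\textbf{Remark.}
Differentiating \eqref{split} in $\xi$ gives $D\pi(\xi)=l_x+D\pi(\xi^+)f_x$,
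the costate equation for $\lambda=\nabla\pi$. Thus the invariant Lagrangian
graph of \cite{Na02,Na03} is recovered as a consequence.

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary \ref{series}]
By \eqref{envelope}, $D\pi(0)=0$, and also $Dl(0)=0$. So replacing $\pi$ and
$\kappa$ by their Taylor polynomials changes the left sides of \eqref{dpe1}
and \eqref{dpe2} by $o(|x|^r)$ and $o(|x|^{r-1})$. By (i) these polynomials
are a formal solution, and by Lemma \ref{formal} they are the only one. For
analytic data this holds for every $r$, and (iv) gives convergence.
\end{proof}

\begin{proof}[Proof of Corollary \ref{rough}]
The first assertion is Theorem \ref{main} with $r-1$ in place of $r$. Let
$\tilde f$ be the Taylor polynomial of $f$ of degree $r-1$, and mark with a
tilde the objects built from $(\tilde f,l)$. The two problems have the same
formal solutions of order $r$, and Corollary \ref{series} applies to
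$(\tilde f,l)$. So it suffices to compare $\pi,\kappa$ with
$\tilde\pi,\tilde\kappa$.

Implicit differentiation of \eqref{state} shows that $Z$ and $\tilde Z$ have
the same derivatives at $0$ through order $r-1$. With $t=|\xi|+\|\bu\|$, this
gives $Z-\tilde Z=o(t^{r-1})$ and $DZ-D\tilde Z=o(t^{r-2})$. Since $DG$ is
Lipschitz near $0$ and vanishes at $0$,
\[
DJ-D\tilde J=\bigl(DG(Z)-DG(\tilde Z)\bigr)DZ+DG(\tilde Z)\bigl(DZ-D\tilde Z\bigr)
=o(t^{r-1}).
\]
As $U(\xi)=O(|\xi|)$, it follows that
$\tilde J_{\bu}(\xi,U(\xi))=o(|\xi|^{r-1})$. Then \eqref{convex} for
$\tilde J$ gives $U-\tilde U=o(|\xi|^{r-1})$, and in particular
$\kappa-\tilde\kappa=o(|\xi|^{r-1})$. Finally, \eqref{envelope} gives
$D\pi-D\tilde\pi=o(|\xi|^{r-1})$, so $\pi-\tilde\pi=o(|\xi|^r)$.
\end{proof}

\section{Two Examples}

In both examples $n=m=1$ and $l$ is a convex polynomial.

\subsection{Dynamics of Class $\cC^{r-1}$}

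Fix $r\ge2$. Take $g\in\cC^{r-1}(\R)$ with $g(0)=0$ and $Dg(0)=1$ whose
derivative of order $r-1$ is nowhere differentiable. Let
\[
f(x,u)=g(x)+u,\qquad l(x,u)=\tfrac12(x^2+u^2).
\]
Here $A=B=Q=R=1$ and $S=0$. So the hypotheses of \cite[Theorem 3.1.1]{Na02}
hold, and $A_0$ is even invertible.

Suppose that $\pi\in\cC^r$ and $\kappa\in\cC^{r-1}$ solve the DPE near $0$,
with $\kappa(0)=0$ as optimality requires. Equation \eqref{dpe2} and the
derivative of \eqref{dpe1} give
\begin{equation}\label{counter}
\kappa(x)=-D\pi\bigl(g(x)+\kappa(x)\bigr),\qquad
\kappa(x)\,Dg(x)=x-D\pi(x).
\end{equation}
On an interval where $\kappa\ne0$, the second equation would make $Dg$ of
class $\cC^{r-1}$. Hence $\kappa\equiv0$ and $D\pi(x)=x$ near $0$. The first
equation then gives $g\equiv0$ near $0$, a contradiction. So the theorem is
false for $\cC^{r-1}$ dynamics.

For $r\ge3$ this example shows that neither exponent in Corollary \ref{rough}
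can be raised. Let $\pi,\kappa$ be the solution given there, so that
$P=D^2\pi(0)\ge0$. If $\pi$ were $\cC^r$ near $0$, the IFT applied to the
first equation of \eqref{counter} would give $\kappa\in\cC^{r-1}$. If $\kappa$
were $\cC^{r-1}$ near $0$, then $g+\kappa$ would be a local $\cC^{r-1}$
diffeomorphism, since its derivative at $0$ is $1/(1+P)$. The same equation
would then give $\pi\in\cC^r$. Both cases lead to the contradiction above.

\subsection{A Cost with a Cross Term}\label{ex2}

Let $f(x,u)=u$ and $l(x,u)=\frac12(u-x)^2+x^4$. Then (A1) and (A2) hold and
$(A,Q^{1/2})=(0,1)$ is detectable, but $(A_0,Q_0^{1/2})=(1,0)$ is not. Let
$0<|\xi|<1$. The trajectory $x_k=(1-|\xi|)^k\xi$ costs at most
$\frac32|\xi|^3$. On the other hand, any trajectory of finite cost has a first
time $N\ge1$ with $|x_N|\le|\xi|/2$. By the Cauchy--Schwarz inequality its cost
is at least
\[
\frac{\xi^2}{8N}+\frac{N\xi^4}{16}\ge\frac{|\xi|^3}{6}.
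\]
So the optimal cost lies between $\frac16|\xi|^3$ and $\frac32|\xi|^3$, and it
cannot be $\cC^3$ near $0$. Thus (A3) cannot be replaced by the detectability
of $(A,Q^{1/2})$ when $S\ne0$.

\end{document}
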